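# The price of choosing p-value cutoffs in hindsight: simultaneous FDP bounds for monotone, smooth and grouped thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katsevich and Ramdas (2020) bound the false discovery proportion (FDP) when a common p-value cutoff is chosen after seeing the data, and when hypothesis-specific cutoffs are chosen before. We ask what it costs to choose hypothesis-specific cutoffs afterwards. We answer this for every class of cutoffs defined by pairwise ratio constraints, which includes monotonicity along any partial order, log-Lipschitz smoothness in any metric, and grouping. The cost is governed by one deterministic quadratic program. Its primal gives finite-sample simultaneous bounds with explicit constants, and its dual shows how to overfit by a matching amount. We deduce a confidence envelope that is optimal up to universal constants, and a necessary and sufficient condition for the Benjamini–Hochberg procedure to tolerate freely fitted weights in sparse problems. For monotone weights on $n$ hypotheses, the condition is that the number of discoveries be of larger order than $\log n$.

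**Keywords:** false discovery proportion, post hoc confidence bounds, p-value weighting, side information, convex duality.

## 1. Introduction

### 1.1. Exploring paths and exploring cutoffs

Let $p_1,\dots,p_n$ be p-values, and let $\mathcal H_0\subseteq[n]$ index the true nulls. Throughout, the null p-values are independent and satisfy $\Pr\{p_j\le t\}\le t$. Nothing is assumed about the others. For a vector of cutoffs $s\in[0,\infty)^n$, define
$$
\mathcal R(s)\equiv\{j:p_j\le s_j\},\qquad V(s)\equiv|\mathcal R(s)\cap\mathcal H_0|,\qquad \widehat V(s)\equiv\sum_j s_j .
$$
Thus $\widehat V(s)$ is the usual estimate of the number $V(s)$ of false discoveries. Dividing a bound on $V(s)$ by $|\mathcal R(s)|\vee1$ gives a bound on the FDP.

A bound that holds for many rejection sets at once lets the user choose among them freely (Genovese and Wasserman, 2006; Goeman and Solari, 2011). Katsevich and Ramdas (2020), henceforth KR, obtained such bounds along nested paths. Two of their results have the same form: with probability at least $1-\alpha$,
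$$
V(s)\le c_a(\alpha)\,\big(a+\widehat V(s)\big),\qquad c_a(\alpha)\equiv\frac{\log(1/\alpha)}{a\log\big(1+\log(1/\alpha)/a\big)} .\tag{1}
$$
In their Theorem 1, where $a=1$ and $\alpha\le0.31$, the vector $s$ ranges over all constants. The cutoff is chosen in hindsight, but it is shared by all hypotheses. In their Theorem 4, $s$ ranges over the truncations of a predictable sequence. The cutoffs differ, but each is set before its p-value is seen.

Neither result covers a user who plots the p-values against a covariate and then draws a decreasing curve through the plot. *What remains of (1) when the shape of the cutoffs is also chosen in hindsight, and how does the answer depend on the shapes allowed?*

### 1.2. A quadratic program for the price of hindsight

Fix in advance a matrix $K\in[1,\infty]^{n\times n}$ with $K_{ii}=1$ and $K_{ik}\le K_{ij}K_{jk}$. The user may choose any cutoffs in
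$$
\mathcal S\equiv\{s\in[0,\infty)^n:\ s_i\ge s_j/K_{ij}\ \text{ for all } i,j\}.
$$
The inequality imposed on $K$ only says that implied constraints have been written down. Taking $K_{ij}=1$ for $i\preceq j$, and $\infty$ otherwise, gives the cutoffs that are nonincreasing along a partial order. An equivalence relation in place of $\preceq$ gives one cutoff per group. Taking $K_{ij}=e^{\operatorname{dist}(i,j)}$ gives cutoffs with Lipschitz logarithm. Such constraints can also be combined. Below, sums involving $K_{ij}$ run over its finite entries.

An *allocation* is a nonnegative matrix $\mu$ with $\mu_{ij}=0$ whenever $K_{ij}=\infty$. We think of $\mu_{ij}$ as the share of a false discovery at $j$ that is charged to cutoff $i$. For $x>0$, define
$$
D(x)\equiv\min_{\mu}\Big\{\sum_j\Big(1-\sum_i\mu_{ij}\Big)_++\frac1{2x}\sum_{i,j}K_{ij}\mu_{ij}^2\ :\ \sum_jK_{ij}\mu_{ij}\le x\ \text{ for all } i\Big\}.\tag{2}
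$$
This is a convex quadratic program that does not involve the p-values. We call $\sum_jK_{ij}\mu_{ij}$ the *load* of $i$.

We show that $D$ measures the price of hindsight. For every $K$ and $x$, the bound (1) holds simultaneously over $\mathcal S$ once $\widehat V(s)$ is replaced by $D(x)+2x\widehat V(s)$. The factor 2 can be lowered to $1+\varepsilon$ if $D(x)$ is divided by $\varepsilon$. Conversely, no bound of the form $b+x\widehat V(s)$ is valid unless $b>D(x)-2$.

Section 2 illustrates this for ordered hypotheses. Section 3 states the results and gives the main argument, Section 4 relates them to earlier work, and Section 5 evaluates $D$ for several classes. The proofs are completed in the appendices.

## 2. An illustration with ordered hypotheses

Suppose that the hypotheses are ranked by prior promise, and allow all cutoffs $s_1\ge\dots\ge s_n$. To reject hypothesis $j$, the user must raise the first $j$ cutoffs to $p_j$, which adds at most $jp_j$ to $\widehat V$. For a uniform p-value, this is less than one with probability $1/j$. So about $h_n\equiv\sum_{j\le n}1/j$ false discoveries can be obtained cheaply.

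Up to constants, searching over all decreasing curves gains no more than this. Proposition 1 below shows that, for $x>1$,
$$
\frac{h_n}{2x}\le D(x)\le\frac{h_n}{2x}\cdot\frac{x^2}{x^2-1}.\tag{3}
$$
Take $n=10^6$, and apply Theorem 1 with $x=3/2$, $\varepsilon=1/3$ and $a=10$. With 95% confidence,
$$
V(s)\le 42+2.3\,\widehat V(s)\qquad\text{for all nonincreasing } s .
$$
The KR bound for constant cutoffs is about $2.16+2.16\,\widehat V(s)$. At nearly the same slope, an allowance of forty more false discoveries therefore covers every decreasing curve on a million hypotheses.

For example, suppose the user decides on the cutoff $10^{-2}$ for the first $10^3$ hypotheses, $10^{-4}$ for the next $10^5$, and zero afterwards. Then $\widehat V=20$. If this gives 500 rejections, their FDP is at most $0.18$ with 95% confidence, however the curve was found.

## 3. Main results

By the *uniform null* we mean that all hypotheses are null and the p-values are independent uniform variables.

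### 3.1. Linear bounds

**Theorem 1.** *Fix $x>0$, $\varepsilon\in(0,1]$, $a>0$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$,*
$$
V(s)\le c_a(\alpha)\Big(a+\frac{D(x)}{\varepsilon}+(1+\varepsilon)x\,\widehat V(s)\Big)\qquad\text{for all } s\in\mathcal S.\tag{4}
$$
*In addition,*
$$
\mathbb E\Big[\sup_{s\in\mathcal S}\frac{V(s)}{D(x)/\varepsilon^2+(1+\varepsilon)x\widehat V(s)}\Big]\le1+\varepsilon.\tag{5}
$$

*Remark 1.* One need not solve (2), since any feasible allocation gives a valid bound. The bound also extends to an arbitrary set $\mathcal R$, by using the smallest cutoffs in $\mathcal S$ that reject it, $s_i=\max_{j\in\mathcal R}p_j/K_{ij}$. By (5), any data-dependent $s$ for which the denominator is at most $q|\mathcal R(s)|/(1+\varepsilon)$ may be reported with false discovery rate (FDR) at most $q$. If there is no such $s$, nothing is rejected.

**Theorem 2.** *Fix $x>0$. Under the uniform null, with probability greater than $1/2$, some $s\in\mathcal S$ satisfies*
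$$
V(s)>x\widehat V(s)+D(x)-2 .
$$

Theorem 2 concerns the true number of false discoveries, so it constrains every method, including closed testing.

### 3.2. The optimal envelope

The best slope $x$ depends on $\widehat V(s)$, which the user does not know in advance. This suggests defining
$$
\Lambda(v)\equiv\inf_{x>0}\{D(x)+xv\}.
$$

**Theorem 3.**

1. *For $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$
V(s)\le3\Lambda(\widehat V(s))+\log_2(6/\alpha)\qquad\text{for all } s\in\mathcal S .
$$
2. *Let $\Psi$ be a nondecreasing function. Suppose that under the uniform null, with probability at least $5/6$, $V(s)\le\Psi(\widehat V(s))$ for all $s\in\mathcal S$. Then $\Psi(v)\ge\Lambda(v)/3-2$ for all $v>0$.*

The constants depend on neither $n$ nor $K$. For ordered hypotheses and $v\le n$, $\Lambda(v)$ has order $v+\sqrt{vh_n}$; see Appendix C.

### 3.3. Benjamini–Hochberg with freely fitted weights

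Call $w\in\mathcal S$ a *weight vector* if $\sum_jw_j=n$. The weighted Benjamini–Hochberg (BH) procedure at level $q$ computes
$$
R_w\equiv\max\{k\in\{0,\dots,n\}:|\mathcal R(qkw/n)|\ge k\}
$$
and rejects $\mathcal R(qR_ww/n)$, a set of size $R_w$. Write $\mathrm{FDP}_w$ for its FDP. The procedure was designed for weights fixed in advance (Genovese, Roeder and Wasserman, 2006). The next result determines when they may instead be fitted to the same p-values in any way.

**Theorem 4.** *Fix $q\in(0,1)$. For each $n$, let $\mathcal S_n$ be a class as above, with function $D_n$. Let $r_n\to\infty$ and $r_n=o(n)$. The following are equivalent.*

1. *For every $x>1$, $D_n(x)=o(r_n)$.*
2. *For every sequence of p-value distributions satisfying the standing assumption, and every $\eta>0$,*
$$
\Pr\{R_w\ge r_n\text{ and }\mathrm{FDP}_w>q+\eta\text{ for some weight vector }w\in\mathcal S_n\}\to0 .
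$$

For monotone weights, (3) turns condition 1 into $r_n/\log n\to\infty$.

### 3.4. The core of the proof

Let $U_1,\dots,U_n$ be independent uniform variables, and put
$$
N(s)\equiv\sum_jI(U_j\le s_j),\qquad Z(x)\equiv\sup_{s\in\mathcal S}\{N(s)-x\widehat V(s)\},\qquad M(x)\equiv\mathbb E Z(x).
$$
By the quantile transform, the null p-values can be realized with $p_j\ge U_j$. In proving upper bounds we may therefore assume that $V(s)\le N(s)$ for all $s$. The first lemma below determines the mean of $Z$, and the second controls its tail.

**Lemma 1.** *For $x>0$ and $\varepsilon\in(0,1]$,*
$$
D(x)\le M(x)\qquad\text{and}\qquad M\big((1+\varepsilon)x\big)\le D(x)/\varepsilon .
$$

**Lemma 2.** *Let $b$ be a real function, bounded above, on a nonempty set of cutoff vectors. For $u>0$, with suprema taken over that set,*
$$
\log\mathbb E\exp\Big(\sup_s\{\log(1+u)N(s)+b(s)\}\Big)\le\mathbb E\sup_s\{uN(s)+b(s)\}.
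$$

Neither constant in Lemma 1 can be improved (Remark 2). We prove Lemma 1 here, using two auxiliary results from Appendix A.

*Upper bound.* Let $\mu$ solve (2), and put $z=(1+\varepsilon)x$. If $s\in\mathcal S$ and $U_j\le s_j$, then $U_j\le K_{ij}s_i$ whenever $K_{ij}<\infty$. Hence
$$
I(U_j\le s_j)\le\Big(1-\sum_i\mu_{ij}\Big)_++\sum_i\mu_{ij}I(U_j\le K_{ij}s_i).
$$
Sum over $j$, and then maximize over each $s_i$ separately:
$$
Z(z)\le\sum_j\Big(1-\sum_i\mu_{ij}\Big)_++\sum_i\sup_{t\ge0}\Big\{\sum_j\mu_{ij}I(U_j\le K_{ij}t)-zt\Big\}.
$$
Lemma 3 compares the $i$th supremum with the workload of a queue that has service rate $z$ and load at most $x$. It bounds the mean by $\sum_jK_{ij}\mu_{ij}^2/(2\varepsilon x)$. Since $\varepsilon\le1$, we obtain $M(z)\le D(x)/\varepsilon$.

*Lower bound.* By Lemma 4, the dual of (2) is
$$
D(x)=\max_{f\in[0,1]^n,\ g\ge0}\Big\{\sum_jf_j-xC(f,g)\Big\},\qquad C(f,g)\equiv\sum_ig_i+\sum_{i,j}\frac{(f_j-K_{ij}g_i)_+^2}{2K_{ij}}.\tag{6}
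$$
Each pair $(f,g)$ describes a way to overfit. Select the hypotheses with $U_j\le f_j$, and take the smallest allowed cutoffs that reject them:
$$
J\equiv\{j:U_j\le f_j\},\qquad s_i\equiv\max_{j\in J}U_j/K_{ij},\tag{7}
$$
with $s=0$ if $J$ is empty. The inequality $K_{ik}\le K_{ij}K_{jk}$ gives $s\in\mathcal S$, and $K_{jj}=1$ gives $N(s)\ge|J|$. Since $s_i\le g_i+\sum_{j\in J}(U_j/K_{ij}-g_i)_+$, we have
$$
\widehat V(s)\le\sum_ig_i+\sum_jI(U_j\le f_j)\psi_j(U_j),\qquad\psi_j(p)\equiv\sum_i\frac{(p-K_{ij}g_i)_+}{K_{ij}}.\tag{8}
$$
Integrating shows that this upper bound has mean exactly $C(f,g)$. Therefore $M(x)\ge\sum_jf_j-xC(f,g)$, and (6) gives $M(x)\ge D(x)$. ∎

## 4. Comparisons to earlier work

### 4.1. Comparing simultaneous bounds

Meah, Blanchard and Roquain (2024) sharpened the KR bounds on the sorted, pre-ordered and online paths, so that the multiplier of $\widehat V$ tends to one as discoveries accumulate. Périer et al. (2026) treat heterogeneous null distributions, and Durand et al. (2020) use side information through regions fixed in advance. Interpolation and closed testing extend such bounds to all sets (Blanchard, Neuvial and Roquain, 2020; Goeman, Hemerik and Solari, 2021). These extensions do not, however, bound $V(s)$ in terms of $\widehat V(s)$ for a curve chosen in hindsight. Theorems 1–3 do so, and show how large the correction must be. For constant cutoffs alone, the KR bound remains better than (4).

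### 4.2. Comparing guarantees for fitted weights

Finite-sample guarantees for fitted weights are usually obtained by withholding information, through censoring (Li and Barber, 2019), masking (Lei and Fithian, 2018) or cross-fitting (Ignatiadis and Huber, 2021). These methods avoid the cost $D$, but they do not apply once the user has seen all the p-values.

Without withholding, Ignatiadis et al. (2016) and Durand (2019) prove asymptotic FDR control for a fixed number of groups. Durand also documents overfitting under weak signal. The closest finite-sample result we know is Theorem 2 of Li and Barber (2019), which bounds the FDR through a Rademacher complexity of the weight class. For ordered weights, it needs a bound on the weights and a number of discoveries of larger order than $\sqrt{n\log n}$. Under independence, Theorem 4 removes the bound on the weights, lowers the requirement to $\log n$, and shows that this order is necessary. Their result allows Gaussian dependence and adapts to the null proportion, which ours does not.

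### 4.3. Comparing arguments

KR apply Ville's inequality along a path. The class $\mathcal S$ is generally not nested, and Lemma 2 takes over this role while producing the same constant $c_a(\alpha)$. For $b=0$, the lemma is the self-bounding inequality of Boucheron, Lugosi and Massart (2000). With an offset, it is a counting analogue of the Gaussian inequality for the Wills functional due to Tsirelson and Vitale (see Vitale, 1996).

For a total order, $Z(1)$ is a version of the number of unmatched points in up-right matching, which has order $\sqrt n\log^{3/4}n$ (Shor, 1986; Leighton and Shor, 1989). Bounding such a supremum by moving mass is a classical idea there (Coffman and Shor, 1991), and the queueing formula in Lemma 3 is also classical. The step we have not found elsewhere is that the dual of the queueing bound equals the expected gain certified by (7) and (8), for every $K$.

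## 5. Examples

**Proposition 1.** *Let $x>1$.*

1. *Groups. If cutoffs are constant on each of $G$ groups of arbitrary sizes, then $D(x)=G/(2x)$. This also holds for $x=1$.*
2. *Ordered covariates. If cutoffs are nonincreasing in each coordinate of the grid $[m]^d$, then*
$$
\frac{h_m^d}{2x}\le D(x)\le\frac{h_m^d}{2x}\,\big(1-x^{-2/d}\big)^{-d}.
$$
3. *Smoothness. If $K_{ij}=\exp(L\|i-j\|_1/m)$ on $[m]^d$, with $1\le L\le m$, then*
$$
\frac{(L/3)^d}{2x}\le D(x)\le\frac12\Big\lceil\frac{dL}{\log x}\Big\rceil^d .
$$
4. *Hierarchy. If cutoffs are nonincreasing from the root to the leaves of a perfect binary tree, then*
$$
D(x)\ge\frac{n}{16x\lceil\log_2(4x)\rceil}.
$$
5. *Bounded ratios. If $K_{ij}=\kappa>1$ for all $i\ne j$, then $D(x)\le1/2$ for $x\ge\kappa$, whereas $D(x)\ge n(1-x/\kappa)^2/(2x)$ for $x<\kappa$.*

For fixed $d$, the critical numbers of discoveries in Theorem 4 are thus $G$, $(\log n)^d$ and $L^d$ in the first three cases. In the last two, no $r_n=o(n)$ suffices. In particular, a binary hierarchy costs the same order as no constraint at all.

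*Remark 2.* Without constraints, $Z(x)=\sum_j(1-xU_j)_+$, so $M(x)=n/(2x)=D(x)$ for $x\ge1$. For constant cutoffs, $D(1)=1/2$. In that case $t\mapsto\sum_jI(U_j\le t/n)$ converges on bounded intervals to a unit-rate Poisson process. Fatou's lemma and formula (9) below then give $\liminf_nM(1+\varepsilon)\ge1/(2\varepsilon)$. So the first inequality of Lemma 1 is attained, and the second is attained as $n\to\infty$. Letting $\varepsilon\downarrow0$ shows that $M(1)$ is unbounded in $n$. Some increase in the slope is therefore unavoidable in Lemma 1.

## 6. Conclusion

The KR bound survives when the shape of the cutoffs is chosen in hindsight, after a slight increase in slope and an additive correction. For every class defined by pairwise ratios, the program (2) determines that correction before any p-value is seen.

Our results rely on independent nulls, and our notion of optimality concerns bounds that depend on $s$ through $\widehat V(s)$. We have not treated estimates based on large p-values or on knockoff signs. Lemma 2 applies to other classes of cutoffs, such as total variation balls, but we know no counterpart of Lemma 1 for them.

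## Appendix A. Supporting lemmas

**Proof of Lemma 2.** Put $\theta=\log(1+u)$ and $I_j(s)=I(U_j\le s_j)$. The suprema below are bounded and monotone in each $U_j$, hence Lebesgue measurable.

We first show that, for any function $B$ bounded above and any $k$,
$$
\log\mathbb E\exp\Big(\sup_s\{\theta I_k(s)+B(s)\}\Big)\le\mathbb E\sup_s\{uI_k(s)+B(s)\}.
$$
We may assume $\sup B=0$. Let $\delta=-\sup\{B(s):s_k\ge U_k\}\in[0,\infty]$. The two suprema equal $(\theta-\delta)_+$ and $(u-\delta)_+$. For $\delta\le\theta$ we have $e^\theta-e^{\theta-\delta}\ge\delta$, that is, $e^{\theta-\delta}\le1+u-\delta$. So in all cases
$$
e^{(\theta-\delta)_+}\le1+(u-\delta)_+ .
$$
Taking expectations and using $\log(1+y)\le y$ proves the claim.

Now define
$$
F_k=\sup_s\Big\{\theta\sum_{j\le k}I_j(s)+u\sum_{j>k}I_j(s)+b(s)\Big\},\qquad G_k=\mathbb E_{>k}F_k,
$$
where $\mathbb E_{>k}$ integrates over $U_{k+1},\dots,U_n$. Let $\mathbb E_k$ integrate over $U_k$. The map $X\mapsto\log\mathbb E_ke^X$ is convex by Hölder's inequality. Jensen's inequality and the claim therefore give
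$$
\log\mathbb E_ke^{G_k}\le\mathbb E_{>k}\log\mathbb E_ke^{F_k}\le\mathbb E_{>k}\mathbb E_kF_{k-1}=G_{k-1}.
$$
Iterating yields $\mathbb Ee^{F_n}=\mathbb Ee^{G_n}\le e^{G_0}=e^{\mathbb EF_0}$. ∎

**Lemma 3.** *Let $m_j\ge0$ and $k_j\in(0,\infty)$ satisfy $\rho\equiv\sum_jk_jm_j<z$. Then*
$$
\mathbb E\sup_{t\ge0}\Big\{\sum_jm_jI(U_j\le k_jt)-zt\Big\}\le\frac{\sum_jk_jm_j^2}{2(z-\rho)} .
$$

**Proof.** Let $P_j$ be independent Poisson processes with rates $k_j$. The Pollaczek–Khinchine formula for the mean workload of an M/G/1 queue (Asmussen, 2003, Chapter VIII) states that
$$
\mathbb E\sup_{t\ge0}\Big\{\sum_jm_jP_j(t)-zt\Big\}=\frac{\sum_jk_jm_j^2}{2(z-\rho)}.\tag{9}
$$
It suffices to show that replacing $I(U_j\le k_jt)$ by $P_j(t)$, for one $j$ at a time, does not decrease the expected supremum.

Condition on the sum $X(t)$ of all other terms, including $-zt$. This process is almost surely bounded above, because $\rho<z$. Put
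$$
\delta(\tau)=\sup_{t\ge0}X(t)-\sup_{t\ge\tau}X(t),
$$
which is nonnegative and nondecreasing. One jump of size $m_j$ at time $\tau$ raises the supremum by $(m_j-\delta(\tau))_+$. For $\tau=U_j/k_j$, the mean increase is
$$
k_j\int_0^{1/k_j}(m_j-\delta(\tau))_+\,d\tau .
$$
Jumps at times $\tau_1<\tau_2<\cdots$ raise the supremum, for every $\ell$, by at least
$$
\ell m_j-\delta(\tau_\ell)\ge\sum_{r\le\ell}(m_j-\delta(\tau_r)).
$$
The positive summands come first, so the increase is at least $\sum_r(m_j-\delta(\tau_r))_+$. For the jump times of $P_j$, this sum has mean $k_j\int_0^\infty(m_j-\delta(\tau))_+\,d\tau$, which is at least the previous integral. ∎

**Lemma 4.** *Identity (6) holds, and $D$ is nonincreasing. Every maximizer $(f,g)$ in (6) satisfies $\psi_j(p)\le1/x$ for all $j$ and $p\in[0,f_j]$.*

**Proof.** Replace the positive parts in (2) by variables $\nu_j\ge0$ subject to $\nu_j\ge1-\sum_i\mu_{ij}$. The resulting convex program is feasible, is bounded below and has affine constraints. Hence strong duality holds and the dual is attained (Rockafellar, 1970, Section 28). With multipliers $f,g\ge0$, the Lagrangian is
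$$
\sum_jf_j-x\sum_ig_i+\sum_j\nu_j(1-f_j)+\sum_{i,j}\Big(\frac{K_{ij}\mu_{ij}^2}{2x}-\mu_{ij}(f_j-K_{ij}g_i)\Big).
$$
Its infimum over $\nu\ge0$ is finite only if $f\le1$. The minimum of the $(i,j)$ term over $\mu_{ij}\ge0$ is $-x(f_j-K_{ij}g_i)_+^2/(2K_{ij})$. This proves (6), and monotonicity follows because $C\ge0$.

The dual objective equals
$$
\sum_j\int_0^{f_j}(1-x\psi_j(p))\,dp-x\sum_ig_i .
$$
Each $\psi_j$ is continuous and nondecreasing, with $\psi_j(0)=0$. If $x\psi_j(f_j)>1$, a small decrease of $f_j$ would improve the objective. ∎

**Lemma 5.** *If $S$ is a finite sum of independent $[0,1]$-valued variables, then $\Pr\{S\le\mathbb ES-2\}<1/2$.*

**Proof.** Let $\sigma^2=\operatorname{Var}S$. If $\sigma<2$, Cantelli's inequality gives the bound $\sigma^2/(\sigma^2+4)<1/2$.

Suppose $\sigma\ge2$. By the Berry–Esseen theorem with constant $0.56$ (Shevtsova, 2010), the distribution function of $(S-\mathbb ES)/\sigma$ differs from the standard normal one, $\Phi$, by at most $0.56\beta/\sigma^3$. Here $\beta$ is the sum of the absolute third central moments, and $\beta\le\sigma^2$. By convexity, $\Phi(-y)\le1/2-0.34y$ for $y\in[0,1]$. The probability is thus at most $1/2-0.68/\sigma+0.56/\sigma<1/2$. ∎

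## Appendix B. Proofs of Theorems 1–4

Fix $z\ge0$ and $u>0$. Apply Lemma 2 on $\mathcal S$ with $b=-uz\widehat V$, so that its right side is $uM(z)$. By Markov's inequality and $V\le N$, with probability at least $1-\alpha$,
$$
\log(1+u)\,V(s)\le u\big(M(z)+z\widehat V(s)\big)+\log(1/\alpha)\qquad\text{for all }s\in\mathcal S.\tag{10}
$$

**Proof of Theorem 1.** Take $z=(1+\varepsilon)x$ and $u=\log(1/\alpha)/a$. Then $u/\log(1+u)=c_a(\alpha)$, and (4) follows from (10) and Lemma 1. For (5), put $b_0=D(x)/\varepsilon^2>0$. Since $V(s)\le Z(z)+z\widehat V(s)$ and $Z(z)\ge0$, the supremum in (5) is at most $1+Z(z)/b_0$. By Lemma 1, this has mean at most $1+\varepsilon$. ∎

**Proof of Theorem 2.** Let $(f,g)$ maximize (6). For the cutoffs (7), inequality (8) gives
$$
N(s)-x\widehat V(s)\ge\sum_jI(U_j\le f_j)\big(1-x\psi_j(U_j)\big)-x\sum_ig_i .
$$
The right side has mean $D(x)$. The terms of its first sum are independent, and lie in $[0,1]$ by Lemma 4. Lemma 5 completes the proof. ∎

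**Proof of Theorem 3.** *Part 1.* For integers $k\ge1$, let $x_k=\inf\{x>0:D(x)\le k\}$. This is finite, because the identity allocation gives $D(x)\le n/(2x)$ for $x\ge1$. Lemma 1 gives $M(2x)\le k$ for $x>x_k$. As $x\downarrow x_k$ we have $Z(2x)\uparrow Z(2x_k)$, so $M(2x_k)\le k$.

Apply (10) with $u=1$, $z=2x_k$ and error probability $\alpha2^{-k}$. By a union bound, with probability at least $1-\alpha$, all $k$ and $s$ satisfy
$$
V(s)\le\frac{2x_k}{\log2}\widehat V(s)+k\log_2(2e)+\log_2(1/\alpha).
$$
Given $x>0$, take $k=\lfloor D(x)\rfloor+1$, so that $x_k\le x$. Since $2/\log2<3$ and $2e<6$,
$$
V(s)\le3\big(D(x)+x\widehat V(s)\big)+\log_2(6/\alpha).
$$
Now take the infimum over $x$.

*Part 2.* The function $C$ is convex, and $C(0,0)=0$. For $v>0$, Slater's condition holds, so Lagrangian duality and (6) give
$$
\Lambda(v)=\max\Big\{\sum_jf_j:\ f\in[0,1]^n,\ g\ge0,\ C(f,g)\le v\Big\}.
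$$
The multiplier $x=0$ may be omitted here because $D\le n$.

Take a maximizer for the budget $v/3$, and form the cutoffs (7). By (8) and Markov's inequality, $\Pr\{\widehat V(s)>v\}\le1/3$. By Lemma 5, $\Pr\{|J|\le\Lambda(v/3)-2\}<1/2$. The envelope $\Psi$ fails with probability at most $1/6$. With positive probability none of these events occurs, and then
$$
\Psi(v)\ge\Psi(\widehat V(s))\ge V(s)\ge|J|>\Lambda(v/3)-2\ge\Lambda(v)/3-2 .
$$
The last step follows from the definition of $\Lambda$ and $D\ge0$. ∎

**Proof of Theorem 4.** Write $r=r_n$.

*1 implies 2.* The cutoffs used by weighted BH lie in $\mathcal S_n$ and have $\widehat V=qR_w$. Fix $\alpha$ and $\varepsilon$, and apply (4) with $x=1+\varepsilon$ and $a=\sqrt r$. With probability at least $1-\alpha$, every $w$ with $R_w\ge r$ satisfies
$$
\mathrm{FDP}_w\le c_{\sqrt r}(\alpha)\Big(\frac1{\sqrt r}+\frac{D_n(1+\varepsilon)}{\varepsilon r}+(1+\varepsilon)^2q\Big).
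$$
The right side tends to $(1+\varepsilon)^2q$. Both $\varepsilon$ and $\alpha$ can be taken arbitrarily small.

*2 implies 1.* Suppose that condition 1 fails. Then there are $x>1$ and $0<\delta<\min(q,1-q)$ such that $D_n(x)\ge2\delta r$ along a subsequence, to which we restrict attention. Let $(f,g)$ maximize (6). Then $\sum_jf_j\ge2\delta r$ and $C(f,g)\le\sum_jf_j/x$. Define
$$
\lambda=\frac{\delta r}{\sum_jf_j}\le\frac12,\qquad t=\Big(q-\frac\delta x\Big)\frac rn,\qquad f_j'=\lambda f_j+t,\qquad g_i'=\lambda g_i+t .
$$
For large $n$ we have $f'\in[0,1]^n$. Since $K_{ij}\ge1$, we also have $f_j'-K_{ij}g_i'\le\lambda(f_j-K_{ij}g_i)$. Writing $q'=q+\delta(1-1/x)\in(q,1)$, it follows that
$$
\sum_jf_j'=q'r,\qquad C(f',g')\le nt+\lambda C(f,g)\le qr,\qquad\psi_j'(f_j')\le\lambda\psi_j(f_j)\le1 .
$$
Here $\psi_j'$ is defined from $g'$, and the last inequality uses Lemma 4.

Choose $\zeta>0$ with $q'/(1+\zeta)>q$, and let $m=\lceil(1-q'+\zeta)r\rceil$. Make the $m$ hypotheses with the smallest $f_j'$ non-null, with $p_j=0$. Let $p_j=U_j$ for the rest. Put $J=\{j\in\mathcal H_0:U_j\le f_j'\}$, and define $s$ from $J$ as in (7).

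The mean of $|J|$ lies between $(1-m/n)q'r$ and $q'r$. Also, (8) holds with $(f',g')$, and its right side has mean and variance at most $qr$. Chebyshev's inequality gives
$$
|J|=q'r+o_P(r),\qquad\widehat V(s)\le qr+o_P(r),\qquad k\equiv m+|J|=(1+\zeta)r+o_P(r).
$$
With probability tending to one, $k\ge r$ and $0<\widehat V(s)\le qk$. On this event, the weight vector $w=ns/\widehat V(s)$ satisfies $qkw/n\ge s$. Hence $R_w\ge k$, and the procedure rejects all of $J$. There are only $m$ non-nulls, so
$$
\mathrm{FDP}_w\ge\frac{|J|}{m+|J|}=\frac{q'}{1+\zeta}+o_P(1).
$$
Thus condition 2 fails. ∎

## Appendix C. Proof of Proposition 1

We begin with two general bounds, for $x\ge1$. Put $n_j=\sum_i1/K_{ij}\ge1$. Taking $g=0$ and $f_j=1/(xn_j)$ in (6) gives
$$
D(x)\ge\frac1{2x}\sum_j\frac1{n_j}.\tag{11}
$$
Next, suppose that $[n]$ is partitioned into $G$ cells, within each of which $K_{ij}\le y\le x$. Let $\mu_{ij}=1/|A|$ when $i$ and $j$ lie in the same cell $A$, and $\mu_{ij}=0$ otherwise. All column sums are one and all loads are at most $y$, so
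$$
D(x)\le\frac{Gy}{2x}.\tag{12}
$$

*Part 1.* Here $n_j$ is the size of the group containing $j$. Apply (11), and (12) with $y=1$.

*Part 2.* Here $n_j=j_1\cdots j_d$, so (11) gives the lower bound. For the upper bound, first consider the chain $[m]$. For $y>1$, set
$$
\gamma=\frac y{y-1},\qquad\pi_i=\frac{\gamma}{i+\gamma-1},\qquad\mu_{ij}=\pi_i\prod_{l=i+1}^j(1-\pi_l)\quad(i\le j).
$$
Since $\pi_1=1$, each column sums to one. The loads satisfy
$$
\rho_i=\frac{\gamma+i\rho_{i+1}}{i+\gamma-1},\qquad\rho_{m+1}=0 .
$$
Because $\gamma=y(\gamma-1)$, backward induction gives $\rho_i\le y$.

The sums $e_j=\sum_i\mu_{ij}^2$ satisfy $e_j=\pi_j^2+(1-\pi_j)^2e_{j-1}$, with $e_0=0$. Let $B=\gamma^2/(2\gamma-1)=(1-y^{-2})^{-1}$. Forward induction gives
$$
e_j\le\frac{\gamma^2+(j-1)B}{(j+\gamma-1)^2}=\frac{B(j+2\gamma-2)}{(j+\gamma-1)^2}\le\frac Bj .
$$
On $[m]^d$, take the $d$-fold tensor product of this allocation, with $y=x^{1/d}$. Its columns sum to one, its loads are at most $x$, and its sum of squares is at most $(Bh_m)^d$. This proves the upper bound.

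For $d=1$, this also gives the order of $\Lambda$ stated in Section 3.2. From $D(x)\le h_n/(2(x-1))$ we get $\Lambda(v)\le v+\sqrt{2vh_n}$. For $x\ge1$ we have $D(x)\ge h_n/(2x)$. For $x<1$ we have $D(x)\ge D(1)\ge h_n/2$, and taking $f_j=g_j=1$ in (6) gives $D(x)\ge n(1-x)$. Together these imply $\Lambda(v)\ge\max\{v,\sqrt{vh_n/2}\}$ for $v\le n$.

*Part 3.* Summing a geometric series gives $n_j\le(1+2m/L)^d\le(3m/L)^d$, and (11) gives the lower bound. For the upper bound, divide $(0,1]^d$ into cubes of side $1/\lceil dL/\log x\rceil$, and group the indices $j$ by the cube containing $j/m$. Within a cell $K_{ij}\le x$, so (12) applies with $y=x$.

*Part 4.* Let $\ell\ge n/2$ be the number of leaves, and put $k=\lceil\log_2(4x)\rceil$ and $t=1/(2xk)$. Take $f_j=t$ on the leaves, which have height zero, and $g_i=t$ on the nodes of height at least $k$. Set all other entries to zero. At most $2\ell2^{-k}\le\ell/(2x)$ nodes have height at least $k$. Each leaf has at most $k$ ancestors of smaller height than $k$, counting itself. Thus
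$$
C(f,g)\le\frac{\ell t}{2x}+\frac{\ell kt^2}2,
$$
and (6) gives $D(x)\ge\ell/(8xk)$.

*Part 5.* For $x\ge\kappa$, apply (12) with one cell. For $x<\kappa$, take $f_j=t$ and $g_i=t/\kappa$, where $t=(1-x/\kappa)/x$. Only the diagonal terms of the double sum in $C$ are nonzero, so $C(f,g)\le n(t/\kappa+t^2/2)$. Substituting into (6) gives the claim. ∎
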